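\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\qin}{\textup{\textsc{in}}}
\newcommand{\qout}{\textup{\textsc{out}}}
\newcommand{\BiPR}{\textup{\texttt{BiPR}}}
\newcommand{\Reduce}{\textup{\texttt{Reduce}}}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\nxt}{next}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ratio}{ratio}

\title{The Memory Cost of Instance-Optimal PageRank Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
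\maketitle

\begin{abstract}
Thorup and Wang proved that bidirectional search estimates the PageRank of a vertex in instance-optimal time $\widetilde\Theta(T^*)$ on all sparse directed graphs, where $T^*$ is an explicit parameter of the instance. Their algorithm stores everything that its backward search finds. We ask how much of the guarantee survives with less memory.

Fix the damping parameter, and consider $n$-vertex instances with degrees at most $n/2$ and $T^*\le T$. For $S\ge\log^5 n$ and $S\log^7 n\le T\le n^{2/5}$, we prove that the best instance-optimality ratio of an algorithm with $S$ bits of memory is
\[
(T/S)^{\Theta(\log\log_{T/S} n)}.
\]
In this range, no algorithm is instance-optimal within a polylogarithmic factor. The slowdown need not even be polynomial in $T^*$: for $T=2^{\sqrt{\log n}}$, memory $T^{0.99}$ forces time $T^{\Omega(\log\log n)}$. The lower bound is unconditional. It holds on graphs with at most $2n$ edges, for all randomized algorithms in the adjacency-list model. The upper bound is a recursive form of backward push that works on every simple directed graph.
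\end{abstract}

\section{Introduction}

Local algorithms for PageRank estimate the score of one vertex while reading a small part of the graph~\cite{ABC08,LBG16,WWWY24,TW}. They are meant for graphs too large to load, so it matters how much they must remember as well as how much they must read.

Let $G=(V,E)$ be a simple directed graph on $n$ vertices. Self-loops are allowed, and every vertex has an out-edge. Fix a rational constant $\alpha\in(0,1)$. Before each move, an \emph{$\alpha$-discounted walk} stops with probability $\alpha$; otherwise it follows a uniformly random out-edge. Let $\pi(v,t)$ be the probability that such a walk from $v$ stops at $t$. The \emph{PageRank} of $t$ is $\pi(t)=\frac1n\sum_v\pi(v,t)$.

\paragraph{Problem formulation.}
An algorithm is given $n$, a target $t$, and query access to $G$. It is \emph{good} if, on every instance $(G,t)$, it returns $\pi(t)$ within a factor $2$ with probability at least $2/3$. We study good algorithms that have $S$ bits of working memory.

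\paragraph{Bidirectional search.}
The \BiPR{} algorithm of Lofgren, Banerjee and Goel~\cite{LBG16} first pushes probability mass backward from $t$, as in~\cite{ABC08}. This leaves a table of residues. It then samples forward walks and looks up their endpoints in the table. Wang, Wei, Wen and Yang~\cite{WWWY24} showed that its worst-case time, $O(n^{1/2}m^{1/4})$ on graphs with $m$ edges, is optimal.

\subsection{Instance-Optimality and Memory}

Thorup and Wang~\cite{TW} analyzed \BiPR{} instance by instance. They define
\begin{equation}\label{eq:Tstar}
V_r=\{v:\pi(v,t)\ge r\},\qquad
T_r=\sum_{v\in V_r}(1+\din(v)),\qquad
T^*=\max_{r\in[0,1]}\min\{T_r,\ r/\pi(t)\}.
\end{equation}
Let $\OPT(G,t)$ be the infimum, over all good algorithms, of the expected time on $(G,t)$. This includes \emph{instance-smart} algorithms, which are designed with that one instance in mind.

\begin{theorem}[{\cite[Theorems 3.1 and 4.1]{TW}}]\label{thm:TW}
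An adaptive version of \BiPR{} is good and has expected time $O(T^*\log n)$ on every instance. If all in- and out-degrees are at most $n/2$, then $\OPT(G,t)=\Omega(T^*/\log^{3/2}n)$.
\end{theorem}

They extend the lower bound, with further polylogarithmic losses, to a class that contains all sparse graphs. On these graphs only logarithmic factors can be saved in time. However, the residue table may have about $T^*$ entries, whereas plain Monte Carlo sampling needs $O(\log n)$ bits. Theorem~\ref{thm:TW} leaves open whether one algorithm can have the time of the former and nearly the memory of the latter.

To make this precise, let $\ratio(S,T)$ be the infimum, over good $S$-bit algorithms $A$, of
\[
\max_{(G,t)}\ \frac{\text{expected time of $A$ on }(G,t)}{\OPT(G,t)}.
\]
The maximum is over $n$-vertex instances with all degrees at most $n/2$ and $T^*\le T$.

\subsection{Our Contribution: The Optimal Ratio with Bounded Memory}

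Logarithms are to base $2$. For $\rho\ge2$, put
\[
\Gamma(\rho)=\rho^{\,\log(2+\log n/\log\rho)} .
\]

\begin{theorem}\label{thm:main}
For large $n$, if $S\ge\log^5n$ and $S\log^7n\le T\le n^{2/5}$, then
$\ratio(S,T)=\Gamma(T/S)^{\Theta(1)}$.
\end{theorem}

The lower bound is Theorem~\ref{thm:lower} and the upper bound is Theorem~\ref{thm:upper}. They have three consequences.

\paragraph{The memory of \BiPR{} is necessary.}
Let $\log^8n\le T\le n^{2/5}$. With $T\polylog n$ bits, the ratio is polylogarithmic. With $T/\log^7n$ bits, it is already $(\log n)^{\Omega(\log\log n)}$. So, among instance-optimal algorithms, \BiPR{} also has optimal memory up to a polylogarithmic factor.

\paragraph{The loss is superpolynomial.}
One might expect a tradeoff such as time $(T^*)^2/S$, obtained by building the residue table one piece at a time. No polynomial tradeoff holds. For $T=2^{\sqrt{\log n}}$, every good algorithm with $T^{0.99}$ bits needs time $T^{\Omega(\log\log n)}$ on some sparse instance with $T^*=\Theta(T)$. Yet each such instance has an instance-smart algorithm with $O(\log n)$ bits and $O(T^*)$ queries (Lemma~\ref{lem:smart}).

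\paragraph{The loss is only quasi-polynomial.}
With $O(\log^4n)$ bits, one algorithm solves every instance in expected time $(2+T^*)^{O(\log\log n)}$. Its time is $n^{o(1)}$ whenever $T^*=n^{o(1)}$.

\medskip
We determine the exponent only up to a constant factor, and we have not optimized the constants or the range of $T$.

\subsection{Other Related Work}

\paragraph{Instance-optimal graph search.}
Haeupler, Hlad\'ik, Rozho\v n, Tarjan and T\v etek~\cite{HHRTT25} proved that bidirectional Dijkstra is instance-optimal on positively weighted multigraphs. Bertram, Jensen, Thorup, Wang and Yan~\cite{BJTWY26} extended~\cite{TW} to single-pair Personalized PageRank. They also improved its dependence on the number of vertices of degree close to $n$, and showed that the single-pair problem has no instance-optimal algorithm on dense graphs when $n$ is known. These results place no bound on memory. Our obstruction occurs on sparse graphs, where the results of~\cite{TW,BJTWY26} are positive.

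\paragraph{Time and space for directed reachability.}
The techniques closest to ours come from $st$-connectivity. Savitch's recursion~\cite{Sav70} was turned into a tradeoff by Barnes, Buss, Ruzzo and Schieber~\cite{BBRS98}, who apply it to one batch of vertices at a time. Our algorithm uses this batching idea.

Edmonds, Poon and Achlioptas~\cite{EPA99} proved a time lower bound of $2^{\Omega(\log^2(n/S))}$ for $S\le n^{1-\delta}$ in the NNJAG model. From that line of work we take the idea of a recursive hard graph in which progress at one level requires repeated progress at the level below. An NNJAG can neither traverse an edge in reverse nor access a vertex of its choice. Our algorithms can do both. In addition, discounting makes paths of length much more than $\log n$ irrelevant for PageRank. An exponent logarithmic in the path length also appears in Rossman's lower bound for bounded-depth formulas~\cite{Ros18}.

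\paragraph{Memory in query models.}
Our union bound over memory states follows Borodin and Cook~\cite{BC82}. Random labels that are hard to guess are a standard way to transfer pebbling bounds to general algorithms in the random oracle model~\cite{DNW05,DKW11}. Recent memory lower bounds include those for oracle problems with short outputs~\cite{HHL26} and for correlation clustering in the random-query model~\cite{GHP26}. Our lower bound is below $n$, so it does not give a superlinear bound for general branching programs.

\subsection{Intuition for the Exponent}

For the lower bound, imagine many parallel \emph{lanes} leading backward from $t$. Halfway along, each lane branches into its true continuation and $q$ decoys. Decoys are shared by several lanes, so the branching only doubles the number of lanes. An algorithm with enough memory explores each decoy once.

An algorithm with little memory has two ways to find true continuations. It can follow many candidates through the second half, or it can traverse the first half many times to see which candidates are shared. Either way, it does $\Omega(q)$ times as much work on one of the halves. We build both halves recursively. After $K$ levels, the size has grown by $3^K$, while the work has grown by $q^{\Omega(K)}$.

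To prevent shortcuts, we hide each forward edge among $q^{K+2}$ out-edges. A lane has length $2^K$, so a walk follows it with probability about $q^{-K2^K}$. The far end can still affect $\pi(t)$ if this probability is at least $n^{-1/20}$. This permits $K=\Theta(\log\log_q n)$, with $q$ a small power of $T/S$.

For the upper bound, we split the residue table into $R\approx T^*/S$ pages. Reducing all residues by a factor $R^{O(1)}$ turns out to be cheap, because forward sampling tells us the total amount to push from each vertex. We need about $\log_R n$ such reductions. Composing them by recursive doubling, and recomputing pages on demand, costs a factor $O(R)$ at each of $\log\log_R n$ levels.

\section{Preliminaries}

\paragraph{Query model.}
Vertices have labels in $[n]=\{1,\dots,n\}$. For any label $v$, an algorithm may ask for $\din(v)$, for $\dout(v)$, or for the $i$-th in- or out-neighbor, written $\qin(v,i)$ and $\qout(v,i)$. An index out of range gives an error symbol. The lists may be in any order. A uniformly random vertex is obtained by drawing a random label.

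The lower bound also allows adjacency queries on pairs of vertices. We do not consider the non-neighbor queries of~\cite{TW}.

\paragraph{Memory.}
The upper bound is for a RAM with $\Theta(\log n)$-bit words, and stored random bits count as memory. The lower bound holds in a more generous model. A \emph{deterministic $S$-bit program} has a state in $\{0,1\}^S$. Its next query or output is an arbitrary function of the step number and the state. Its next state is an arbitrary function of these and the answer. The program may depend on $n$ and $t$. An \emph{$S$-bit algorithm} is any distribution over such programs, and we charge it only for queries.

\paragraph{Notations and basic facts.}
We assume throughout that $n$ is large. We have $\alpha/n\le\pi(t)\le\pi(t,t)$. Taking $r=\pi(t,t)$ in~\eqref{eq:Tstar} gives the first inequality in
\begin{equation}\label{eq:range}
1\le T^*\le 1/\pi(t)\le n/\alpha .
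\end{equation}
The function $\Gamma$ is increasing, $\Gamma(2)>\log n$, and $\Gamma(\rho^c)\le\Gamma(\rho)^c$ for $c\ge1$.

Suppose that a process has at most $m$ steps, each of which succeeds with conditional probability at most $p$ given the past. Then
\begin{equation}\label{eq:tail}
\Pr[\text{at least $x$ successes}]\le\binom{m}{\lceil x\rceil}p^{\lceil x\rceil}\le 2^{-x}
\qquad\text{for } x\ge 6mp .
\end{equation}

\paragraph{Paper organization.}
Section~\ref{sec:lower} proves the lower bound and Section~\ref{sec:upper} the upper bound. Section~\ref{sec:smart} compares them with instance-smart algorithms and deduces Theorem~\ref{thm:main}.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds for large $n$. Let $S\ge\log n$ and $S\log^7n\le T\le n^{2/5}$. For every good $S$-bit algorithm, there is an $n$-vertex instance $(G,t)$ with at most $2n$ edges, all degrees at most $n^{2/5}$, and $T/6\le T^*\le T$, on which the algorithm makes at least $T\cdot\Gamma(T/S)^c$ queries in expectation.
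\end{theorem}

\subsection{A Technical Lemma on Junctions}

Let $q$ be a positive multiple of $200$, let $k$ be a positive integer, and put $Q=qk/100$. Let $P\ge q^3k$ be a multiple of $q$. A \emph{junction} connects $P$ \emph{front lanes}, indexed by $[P]$, to $2P$ \emph{back lanes}, indexed by $[2P]$. It consists of:
\begin{itemize}[itemsep=0pt]
\item a partition of the front lanes into \emph{groups} of size $q$;
\item an injection $\nxt:[P]\to[2P]$;
\item a partition of the other $P$ back lanes, called \emph{decoys}, into sets of size $q$, with one set assigned to each group.
\end{itemize}
For a front lane $u$, let $A(u)$ be the set consisting of $\nxt(u)$ and the $q$ decoys of $u$'s group.

Consider the following game on a uniformly random junction. A \emph{front question} $u$ is answered with the set $A(u)$. A \emph{back question} $\ell$ is answered with $\nxt^{-1}(\ell)$, or with ``decoy''. The player has unlimited memory, asks at most $Q$ questions of each kind, and never repeats a question. A front lane $u$ \emph{scores} if the player asks $u$ and later asks $\nxt(u)$.

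\begin{lemma}\label{lem:game}
For every strategy, the probability that at least $k/2$ lanes score is at most $2\cdot2^{-k/8}$.
\end{lemma}

\begin{proof}
Call a front question a \emph{collision} if another lane of its group was asked before. To count collisions, condition on $\nxt$ and on the family of decoy sets. Back questions then reveal nothing. The map from front lanes to decoy sets is uniform among the maps with all fibers of size $q$. So a new front question is a collision with conditional probability at most $Qq/(P-Q)\le2/q$. Since $6Q\cdot2/q\le k/8$, by~\eqref{eq:tail} there are fewer than $k/8$ collisions, except with probability $2^{-k/8}$.

Call a front lane \emph{alone} while it is the only lane of its group that has been asked. When $u$ scores, one of the following holds just before the scoring question.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item The lane $u$ is not alone.
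\item It is alone, and at least $q/2$ elements of $A(u)$ have been asked.
\item It is alone, and fewer than $q/2$ elements of $A(u)$ have been asked.
\end{enumerate}
The number of lanes of type (i) is at most twice the number of collisions. Lanes of type (ii) lie in distinct groups, so their sets $A(u)$ are disjoint. There are therefore at most $2Q/q=k/50$ of them.

For type (iii), condition instead on the partition into groups. A new back question lies in $A(u)$ for at most one lane $u$ that is alone. Suppose that $\nxt(u)$ has not yet been asked. Exchanging the roles of $\nxt(u)$ and any unasked decoy in $A(u)$ preserves every answer so far. Hence $\nxt(u)$ is uniform among the unasked elements of $A(u)$. The question thus gives a score of type (iii) with conditional probability at most $2/q$. By~\eqref{eq:tail}, there are fewer than $k/8$ such scores, except with probability $2^{-k/8}$.

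Outside the two exceptional events, fewer than $k/4+k/50+k/8<k/2$ lanes score.
\end{proof}

\subsection{Basic Structures in the Graph}

\paragraph{Parameters.}
Put $\rho=T/S$ and $\gamma=4^{-20}$. Let $q$ be the largest multiple of $200$ that is at most $\min\{\rho^{1/6},n^\gamma\}$. Define
\begin{gather*}
K=\Big\lfloor\tfrac12\log\frac{\log n}{\log q}\Big\rfloor,\qquad
\lambda=\Big\lfloor\frac{T}{3^Kq^5}\Big\rfloor,\qquad
k=q\lambda,\qquad Q=\frac{qk}{100},\qquad N=q^3k,\\
D=q^{K+2},\qquad H=\frac k4\Big(\frac q{200}\Big)^K,\qquad \Lambda=n^{1/20}.
\end{gather*}
Here $N$ will be the number of lanes, $D$ the out-degree of their vertices, and $H$ the number of queries that we rule out.

We have $K\ge20$, so $(K+3)2^K\le4^K/20$. We also have $3^K\le4^K\le\log n/\log q$ and $\rho\ge\log^7n$. These give
\begin{equation}\label{eq:par}
q\ge100\log n,\qquad q^{(K+3)2^K}\le\Lambda,\qquad
\lambda\ge \frac{Sq}{\log n}-1\ge S+3\log n .
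\end{equation}
It follows from the definitions and~\eqref{eq:par} that
\begin{equation}\label{eq:par2}
T/2\le3^KqN\le T,\qquad D\le\Lambda,\qquad 24Hq\le\lambda D,\qquad H\le T\Lambda\le n^{9/20}.
\end{equation}

\paragraph{Mazes.}
A \emph{maze} is a layered graph with numbered lanes. A lane is a sequence of vertices, one in each layer, from its \emph{entry} to its \emph{exit}. A maze of level $0$ with $P$ lanes has $P$ vertices and no edges, and each vertex is a lane.

A maze of level $j+1$ with $P$ lanes has a \emph{front part} followed by a \emph{back part}. These are mazes of level $j$ with $P$ and $2P$ lanes, and they are connected by a junction. For each front lane $u$ and each $\ell\in A(u)$, we add an edge \emph{from} the entry of back lane $\ell$ \emph{to} the exit of front lane $u$. Lane $u$ of the new maze is front lane $u$ followed by back lane $\nxt(u)$.

We use a maze of level $K$ with $N$ lanes, and call its exits the \emph{final exits}. Every maze occurring in its recursive definition is a \emph{block}. The exits of the two parts of a block are its \emph{front exits} and \emph{back exits}. The following properties hold by induction on the level.
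\begin{enumerate}[label=(M\arabic*)]
\item The maze has $3^KN$ vertices in $2^K$ layers, and $(q+1)N(3^K-1)/2$ edges. The first layer consists of the $N$ entries. Every other vertex has between $1$ and $q$ out-edges, all to the preceding layer.
\item The lanes of a block are disjoint. On such a lane, every vertex except the entry has exactly one out-edge in the maze, and it leads to the previous vertex of the lane.
\item Fix all junctions except that of a block $\cB$. This fixes the in-neighbors of all maze vertices other than the front and back exits of $\cB$. The in-neighbors of the exit of front lane $u$ are determined by $A(u)$. The exit of back lane $\ell$ has no in-neighbors if $\ell$ is a decoy; otherwise its in-neighbors are determined by $\nxt^{-1}(\ell)$.
\end{enumerate}
For (M3), note that junctions outside $\cB$ refer to $\cB$ only through the entries and exits of its numbered lanes.

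\paragraph{The random graph $G$.}
Choose all junctions independently and uniformly. Add the target $t$, with an edge from each of the $N$ entries to $t$.

Each maze vertex $v$ gets an out-list with $D$ \emph{slots}. For each slot $(v,i)$ we create a new vertex, its \emph{pad}. Independently for each $v$, choose a uniformly random injection $\mu_v:[q]\to[D]$, and call the slots in its image \emph{marked}. Put the $a$-th of the existing out-edges of $v$ in slot $\mu_v(a)$. Each remaining slot, marked or not, gets an edge to its pad, and that pad is called \emph{used}. The number of maze vertices and pads is
\[
Z=3^KN(D+1)\le T\Lambda\le n^{9/20}.
\]
Add $n-Z-1$ \emph{filler} vertices. The target, the pads and the fillers each have a self-loop as their only out-edge.

The vertex set does not depend on the random choices. Fix an ordering of it, and use this ordering for all in-lists and for numbering the existing out-edges above. Finally, give $t$ the label $1$ and label the other vertices by a uniformly random bijection.

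\begin{lemma}\label{lem:Tstar}
Every outcome $G$ has at most $2n$ edges and all degrees at most $n^{2/5}$. Moreover, $\pi(v,t)\ge1/\Lambda$ for every maze vertex $v$, $\pi(t)\le T/n$, and $T/6\le T^*\le T$.
\end{lemma}

\begin{proof}
There are at most $n+Z$ edges, and no degree exceeds $\max\{D,N+1\}$. By (M1), each maze vertex $v$ has a path to $t$ of length at most $2^K$. A walk never leaves $t$, so~\eqref{eq:par} gives
\[
\pi(v,t)\ge((1-\alpha)/D)^{2^K}\ge q^{-(K+3)2^K}\ge1/\Lambda .
\]
Only $t$ and the maze vertices can reach $t$. Hence $\pi(t)\le(1+3^KN)/n\le T/n$. For the same reason, every $r>0$ satisfies
\[
T_r\le M:=3^KN+(q+1)N(3^K-1)/2+N+2,
\]
with equality at $r=1/\Lambda$. We have $3^KqN/3\le M\le3^KqN$, so $T/6\le M\le T$. At $r=1/\Lambda$ we also have $r/\pi(t)\ge n/(T\Lambda)\ge T$. Therefore $T^*=M$.
\end{proof}

\subsection{Measuring Progress}

Fix a deterministic $S$-bit program. A \emph{starting point} is a pair consisting of one of the first $H$ step numbers and a state. The \emph{run} from a starting point consists of the next $H$ queries that the program would make from there on $G$, or fewer if it halts. We first analyze the run from a fixed starting point, chosen independently of $G$.

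A query \emph{touches} the vertices that occur as its arguments or as its answer. It touches at most two vertices. A query in a run is \emph{lucky} if
\begin{enumerate}[label=(L\arabic*),itemsep=0pt]
\item one of its arguments is a maze vertex or pad not touched earlier in the run; or
\item it is $\qout(v,i)$ for a marked slot $(v,i)$, and was not asked earlier in the run.
\end{enumerate}

\begin{lemma}\label{lem:luck}
The run from a fixed starting point has at most $3\lambda$ lucky queries, except with probability $2\cdot2^{-\lambda}$.
\end{lemma}

\begin{proof}
For (L1), condition on everything except the labels, and reveal which vertex carries a label when it is first touched. An untouched label other than $1$ belongs to a uniformly random one of at least $n-1-2H\ge n/2$ vertices. So it belongs to a maze vertex or pad with probability at most $2Z/n$. There are at most $2H$ arguments, and $24HZ/n\le\lambda\Lambda Z/n\le\lambda$. By~\eqref{eq:tail}, fewer than $\lambda$ queries satisfy (L1), except with probability $2^{-\lambda}$.

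For (L2), condition on everything except the injections $\mu_v$. Say that a query \emph{probes} the slot $(v,i)$ if it is $\qout(v,i)$ or has the pad of that slot as an argument. At each probe, reveal $\mu_v^{-1}(i)$ or the fact that the slot is unmarked. This information determines all answers. It suffices to bound the number of distinct marked slots probed.

There are at most $2H$ probes. At most $4H/D$ vertices have $D/2$ or more probed slots, and these vertices have at most $4Hq/D\le\lambda$ marked slots in total. While fewer than $D/2$ slots of $v$ have been probed, a new slot of $v$ is marked with conditional probability at most $2q/D$. Since $24Hq/D\le\lambda$, such probes find fewer than $\lambda$ marked slots, except with probability $2^{-\lambda}$.
\end{proof}

Call a maze vertex \emph{leaked} if some lucky query touches it or one of its pads.

\begin{lemma}\label{lem:order}
Suppose that a run touches the exit of a lane of a block, and that no vertex of this lane is leaked. Then the run touches all vertices of the lane, and their first touches occur in distinct queries, in order from entry to exit.
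\end{lemma}

\begin{proof}
Let $v$ be a touched vertex of the lane other than its entry, and consider the first query that touches $v$. This query is not lucky. So $v$ is not an argument, and $v$ is not the answer to an $\qout$ query. Thus $v$ is the answer to $\qin(u,\cdot)$ for an out-neighbor $u$ of $v$.

Suppose that $u$ is a pad of $v$. The first query touching $u$ either has $u$ as an argument, which leaks $v$, or is an $\qout$ query at $v$, which touches $v$ earlier. Both are impossible. By (M2), $u$ is therefore the previous vertex of the lane. Since the query $\qin(u,\cdot)$ is not lucky, $u$ was touched earlier. Now use induction, starting from the exit.
\end{proof}

A run \emph{beats} a block $\cB$ of positive level if some prefix of the run touches at least $k$ exits of $\cB$, but fewer than $Q$ front exits and fewer than $Q$ back exits of $\cB$. Here and below we count distinct vertices.

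\begin{lemma}\label{lem:beat}
With probability at least $1-4/n^2$ over $G$, no run from any starting point beats any block.
\end{lemma}

\begin{proof}
Fix a starting point and a block $\cB$. Condition on the labels, the injections $\mu_v$, and all junctions other than that of $\cB$. We turn the run into a small family of strategies for the game of Lemma~\ref{lem:game}. That lemma applies because the number of lanes of $\cB$ is a multiple of $N$.

An \emph{advice string} lists at most $3\lambda$ steps of the run. For each listed step it gives an answer, and two bits saying whether the pads touched in that step are used. There are at most $n^{6\lambda}$ advice strings. Advice is \emph{correct} if it lists exactly the lucky queries, with the true answers and bits.

Each advice string defines a strategy that simulates the run. When the run first touches a front or back exit of $\cB$, the strategy asks the corresponding question. If that exit is an argument of the query, it asks before answering the query. It answers the listed steps from the advice. It stops if it cannot determine an answer, or if it would exceed $Q$ questions of one kind.

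With correct advice, it can determine every answer:
\begin{itemize}
\item It knows the in-list of each argument. For maze vertices this follows from (M3). The in-lists of $t$, the fillers and the pads of unmarked slots are fixed. The pad of a marked slot is first touched by a lucky query, so the advice says whether it is used. In-lists determine the answers to in-degree, in-neighbor and adjacency queries.
\item All out-degrees are fixed. So is the answer to an $\qout$ query, unless it concerns a marked slot. In that case the query is lucky or repeats a lucky query.
\end{itemize}

Suppose that the run beats $\cB$ and has at most $3\lambda$ lucky queries. The strategy with correct advice simulates the whole prefix that beats $\cB$. At most $6\lambda\le k/2$ vertices are leaked. So at least $k/2$ of the lanes of $\cB$ whose exits are touched in this prefix have no leaked vertex. By Lemma~\ref{lem:order}, all these lanes score.

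By Lemma~\ref{lem:game}, the probability that some advice string yields $k/2$ scoring lanes is at most $n^{6\lambda}\cdot2\cdot2^{-k/8}$. This is at most $2\cdot2^{-\lambda}$, because $k\ge100\lambda\log n$. Together with Lemma~\ref{lem:luck}, the run beats $\cB$ with probability at most $4\cdot2^{-\lambda}$.

There are at most $H2^S2^K\le n2^S$ pairs of a starting point and a block. Since $\lambda\ge S+3\log n$, a union bound completes the proof.
\end{proof}

This union bound is our only use of the memory restriction. It lets us treat every part of the actual execution as a run.

\begin{lemma}\label{lem:progress}
With probability at least $1-4/n^2$ over $G$, the first $H$ queries of the program touch fewer than $k$ final exits.
\end{lemma}

\begin{proof}
Assume the event of Lemma~\ref{lem:beat}. An \emph{interval} is a sequence of consecutive queries among the first $H$ queries of the execution. Every interval is a prefix of the run from some starting point. Put $b=q/200$, so that $Q=2bk$. We claim that an interval touching at least $k$ exits of a block of level $j$ has at least $(k/2)b^j$ queries.

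For $j=0$, this holds because a query touches at most two vertices. For $j>0$, the block is not beaten, so the interval touches at least $2bk$ exits of one of its two parts. Cut the interval greedily, ending a piece as soon as that piece has touched at least $k$ exits of this part. Each complete piece touches at most $k+1\le2k$ of them, and the remainder touches fewer than $k$. Hence there are at least $b$ complete pieces. By induction, each has at least $(k/2)b^{j-1}$ queries, which proves the claim.

The lemma follows by taking $j=K$, since $H<(k/2)b^K$.
\end{proof}

\subsection{Constructing $G^+$}

Given $G$, choose a uniformly random final exit $x$ and a uniformly random set $W$ of $\lceil T\Lambda^2\rceil$ fillers. Obtain $G^+$ by replacing the self-loop of each vertex in $W$ with an edge to $x$. Hiding mass behind an unvisited vertex is also the last step of the lower bound in~\cite{TW}.

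\begin{lemma}\label{lem:plus}
We always have $\pi_{G^+}(t)\ge(1-\alpha)\Lambda\,\pi_G(t)$. With probability $1-o(1)$, the first $H$ queries of the program get the same answers on $G$ and on $G^+$.
\end{lemma}

\begin{proof}
Walks from $x$ are unaffected by the change. So Lemma~\ref{lem:Tstar} gives
\[
\pi_{G^+}(t)\ge\frac{|W|(1-\alpha)}{\Lambda n}\ge(1-\alpha)\Lambda\,\frac Tn\ge(1-\alpha)\Lambda\,\pi_G(t).
\]
A query has the same answer in both graphs unless it has an argument in $W\cup\{x\}$. Consider the first $H$ queries on $G$. By Lemma~\ref{lem:progress}, they touch $x$ with probability at most $4/n^2+k/N=o(1)$. They touch $W$ with probability at most $2H|W|/(n/2)\le8T^2\Lambda^3/n\le8n^{-1/20}$.
\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a program from the good algorithm, and independently draw $G$ and $G^+$. Suppose that the program halts on $G$ within $H$ queries and gets the same answers on $G^+$. Then it gives the same output on both graphs. By Lemma~\ref{lem:plus}, this output is wrong for at least one of them. So the program halts on $G$ within $H$ queries with probability at most $1/3+1/3+o(1)\le3/4$.

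Consequently, on some outcome $G$ the algorithm makes at least $H/4$ queries in expectation. This graph has the required properties by Lemma~\ref{lem:Tstar}. Since $T\le2\cdot3^Kq^4k$, $K\ge20$ and $q\ge600^2$,
\[
\frac{H}{4T}\ge\frac{(q/600)^K}{32q^4}\ge q^{K/2-5}\ge q^{K/4}.
\]
Finally, $q\ge\rho^{\gamma/2}$ and $\log(2+\log n/\log\rho)\le2K+4\le3K$. Thus $q^{K/4}\ge\Gamma(\rho)^{\gamma/24}$.
\end{proof}

Since the two PageRank values differ by a factor $\Omega(n^{1/20})$, the same proof applies to algorithms that only approximate $\pi(t)$ within a factor $n^{1/50}$.

\section{Upper Bounds}\label{sec:upper}

\begin{theorem}\label{thm:upper}
There is an algorithm that, given an integer $s\ge1$, uses $O(s\log^2n+\log^4n)$ bits of memory and has the following guarantee. On every instance $(G,t)$, it returns $\pi(t)$ within a factor $1\pm\log^{-1/4}n$ with probability at least $1-1/n$, in expected time
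\[
T^*\cdot\Gamma(2+T^*/s)^{O(1)}.
\]
The algorithm is not given $T^*$.
\end{theorem}

Parameter names in this section are independent of those in Section~\ref{sec:lower}. ``With high probability'' means with failure probability at most $n^{-C}$, for a constant $C$ of our choice. Increasing $C$ changes the time and memory by constant factors only.

\subsection{Backward Push in a Single Step}

For a vector $y\in\mathbb R^V$, let $(\bP y)(v)$ be the average of $y$ over the out-neighbors of $v$. Let
\[
\Phi_y(v)=\sum_u\pi(v,u)y(u)
\]
be the expected value of $y$ at the end of a walk from $v$. Then $\Phi_y$ is the unique solution of $\Phi_y=\alpha y+(1-\alpha)\bP\Phi_y$. We write $\langle\pi,y\rangle=\sum_u\pi(u)y(u)=\frac1n\sum_v\Phi_y(v)$.

For any vector $p$, define
\begin{equation}\label{eq:push}
y'=y-\frac{p-(1-\alpha)\bP p}{\alpha}.
\end{equation}
The equation for $\Phi$ gives
\begin{equation}\label{eq:inv}
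\Phi_{y'}=\Phi_y-p,\qquad \langle\pi,y\rangle=\frac1n\sum_vp(v)+\langle\pi,y'\rangle .
\end{equation}
This is the push invariant of~\cite{ABC08}, with reserves $p$ and residues $y'$. Usually $p$ is accumulated over many pushes. We obtain it directly from an additive estimate of $\Phi_y$.

\begin{lemma}\label{lem:push}
Let $y\ge0$, $\theta>0$ and $\|F-\Phi_y\|_\infty\le\alpha\theta/8$. Put $p=\max\{F-\theta,0\}$. Then the vector $y'$ in~\eqref{eq:push} satisfies $0\le y'\le2\theta/\alpha$.
\end{lemma}

\begin{proof}
Put $\eta=\alpha\theta/8$ and $g=\Phi_y-p$. Where $p(v)>0$, we have $|g(v)-\theta|\le\eta$. Elsewhere $0\le g(v)=\Phi_y(v)\le\theta+\eta$. By~\eqref{eq:inv}, $\alpha y'=g-(1-\alpha)\bP g$, and this is at most $\theta+\eta\le2\theta$.

If $p(v)>0$, then $\alpha y'(v)\ge\theta-\eta-(1-\alpha)(\theta+\eta)\ge\alpha\theta-2\eta>0$. If $p(v)=0$, then~\eqref{eq:push} gives $y'(v)\ge y(v)\ge0$.
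\end{proof}

The identities in~\eqref{eq:inv} are exact, so the error in $F$ does not accumulate when we repeat this step.

\subsection{Our Algorithm}

The algorithm performs \emph{trials}. A trial has a budget $B\le64n/\alpha$ and a threshold $\theta_0$, both powers of two. Let $R$ be the least power of two that is at least $\max\{2/\alpha,B/s\}$. Let $K\ge0$ be the least integer with $R^{2^K}\ge n$. Then $2^K=O(\log n)$ and $R^K\le n$, so $(R+1)^K\le n^2$.

\paragraph{Lists and pages.}
A \emph{list} is a vector $y$ together with a set $\dom(y)$ that contains its support. The domain of a sum of lists is the union of their domains. Sort the entries of a list by label and cut them into \emph{pages} of $s'=\min\{s,B\}$ entries; the last page may be shorter. A list with at most $B$ entries has at most $R$ pages.

We store only single pages. Longer lists are accessed by \emph{requests}. A request specifies a number $a$ and returns the first $s'$ entries with labels greater than $a$, or all of them if there are fewer.

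\paragraph{Walk seeds.}
A \emph{walk seed} $\omega$ consists of a length $\ell$, with $\Pr[\ell=i]=\alpha(1-\alpha)^i$, and independent uniform numbers $\xi_1,\xi_2,\ldots\in(0,1]$. Put $f_i(v)=\qout(v,\lceil\xi_i\dout(v)\rceil)$. The \emph{$\omega$-walk} from $v$ applies $f_\ell,f_{\ell-1},\dots,f_1$ in this order. For every fixed $v$, this is an $\alpha$-discounted walk. Walks from different vertices merge when they meet, as in the coupled walks of Fogaras and R\'acz~\cite{FR05}.

We cap $\ell$ at $L=O(\log n)$ and use $O(\log n)$ bits per number. A seed is then a uniform string of $O(\log^2n)$ bits, and the law of each walk changes by at most $n^{-20}$ in total variation. The estimates below have room for this error.

\paragraph{The base call.}
The call $\Reduce_0(y,\theta)$ receives a list $y$ that fits in one page. Its input is \emph{valid} if $0\le y\le R^3\theta$.

Define $F(v)$ as the median of $O(\log n)$ independent averages. Each average is taken over the values of $y$ at the ends of $O(R^6)$ walks from $v$ with pairwise independent seeds. (Pairwise independent walks are also used in~\cite{TW}.) All these seeds are generated from one stored \emph{key} of $O(\log^3n)$ bits. So $F(v)$ can be recomputed, with the same result, in time $R^6\polylog n$.

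Let $p=\max\{F-\theta,0\}$ and $X=\{v:F(v)>\theta\}$. The call returns $c=\frac1n\sum_vp(v)$ and the list $y'$ of~\eqref{eq:push}, with entries rounded down to multiples of $2^{-\lceil4\log n\rceil}$. The domain of $y'$ consists of $\dom(y)$, $X$, and the in-neighbors of $X$.

\paragraph{The recursive call.}
The result of $\Reduce_{j+1}(y,\theta)$ is defined as follows.
\begin{enumerate}[itemsep=0pt]
\item Let $(c_0,z)=\Reduce_j(y,\theta R^{2^j+1})$.
\item For each page $z_i$ of $z$, $i=1,2,\dots$, let $(c_i,y_i)=\Reduce_j(z_i,\theta)$.
\item Return $\big(\sum_{i\ge0}c_i,\ \sum_{i\ge1}y_i\big)$.
\end{enumerate}
We abandon the trial if $z$ has more than $R$ pages.

A base call below $\Reduce_K$ is thus indexed by a sequence in $\{0,\dots,R\}^K$. Its \emph{position} is the binary string obtained by replacing all nonzero indices with $1$. At the start of the trial we draw and store an independent key for each of the $2^K$ positions. The input of a base call depends only on the keys of lexicographically smaller positions.

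\paragraph{Listing $X$.}
Let $Y=\{v:F(v)>\theta/2\}$. A \emph{search} draws a fresh walk seed and performs a depth-first traversal of the following forest. The roots are the pairs $(u,0)$ with $u\in\dom(y)\cap Y$. For $i<\ell$, the children of $(v,i)$ are the pairs $(w,i+1)$ with $w\in Y$ and $f_{i+1}(w)=v$. They are found by scanning the in-list of $v$. The search reports each vertex of $X$ that it meets.

Every pair has at most one parent, so the search needs a stack but no record of visited pairs. Count one step for each pair visited and for each in-list entry read. The number of steps is at most
\begin{equation}\label{eq:steps}
(L+1)\sum_{v\in Y}(1+\din(v)).
\end{equation}
We abandon the trial if a search takes more than $(L+1)B$ steps. A \emph{listing} consists of $O(R^3\log n)$ independent searches. It is \emph{complete} if it reports all of $X$.

\paragraph{Serving requests.}
To serve a request to a base call, go through $X$ in pages. Each page is obtained from one listing, by keeping the $s'$ smallest distinct reported labels beyond the previous page. Abandon the trial if there are more than $R$ pages. Starting from $y$, add the contributions to~\eqref{eq:push} of each $x\in X$. These lie at $x$ and at its in-neighbors. The searches have not necessarily read all these in-lists, so we also abandon the trial if $\sum_{x\in X}\din(x)>B$.

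To serve a request to $\Reduce_{j+1}$, obtain the pages $z_i$ one at a time by requests to the first subcall. For each page, pass the original request to $\Reduce_j(z_i,\theta)$ and add up the replies. This takes at most $2R+1$ requests at level $j$.

In both cases we keep only the $s'$ smallest labels greater than $a$ seen so far. A label in the final answer is never discarded, so it receives all of its contributions. Each request also computes $c$. To bound the size of the numbers, we abandon the trial if a returned entry lies outside $[0,1/\alpha]$.

\paragraph{Finishing a trial.}
Let $e_t$ be the list with the single entry $1$ at $t$, and let $(c,y^*)=\Reduce_K(e_t,\theta_0)$. Go through the pages of $y^*$, abandoning the trial if there are more than $R$. For each page, sample
\[
h=\lceil BR^{K+1}\log^2n\rceil
\]
fresh independent walks from uniformly random vertices, and average the values of that page at their endpoints. Let $\hat\pi$ be $c$ plus the sum of these averages. The trial \emph{accepts} if $\hat\pi\ge\theta_0/B$.

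\paragraph{The main loop.}
For each power of two $B\le64n/\alpha$, in increasing order from $1$, run one trial for each power of two $\theta_0\in[8\alpha/n,16]$. Return $\hat\pi$ from the first trial that accepts. If none accepts, return $1/n$.

\subsection{Analysis}

\subsubsection{The recursion}

Call a base call \emph{faulty} if its input is valid but $\|F-\Phi_y\|_\infty>\alpha\theta/8$.

\begin{lemma}\label{lem:random}
With high probability, no base call of a trial is faulty. For a base call that has valid input and is not faulty, we have $Y\subseteq\{v:\Phi_y(v)\ge\theta/4\}$, and each listing is complete with high probability.
\end{lemma}

\begin{proof}
The input of a base call is independent of its key. For valid input, each sample lies in $[0,R^3\theta]$. By Chebyshev's inequality, each average is within $\alpha\theta/8$ of $\Phi_y(v)$ with probability at least $3/4$. So the median is within this distance with high probability. Take a union bound over the $n$ vertices and the at most $n^2$ base calls.

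Now fix a call that has valid input and is not faulty. Then $\Phi_y\ge3\theta/8$ on $Y$, $\Phi_y\le5\theta/8$ outside $Y$, and $\Phi_y\ge7\theta/8$ on $X$. Let $x\in X$. By the Markov property at the first vertex outside $Y$, the walks from $x$ that leave $Y$ contribute at most $5\theta/8$ to $\Phi_y(x)$. The remaining walks contribute at least $\theta/4$.

Since $y\le R^3\theta$, a walk from $x$ stays in $Y$ and ends in $\dom(y)$ with probability at least $1/(4R^3)$. When the $\omega$-walk does so, the search with seed $\omega$ visits $(x,\ell)$. Hence $O(R^3\log n)$ searches report every $x\in X$ with high probability.
\end{proof}

If all listings are complete, every request returns the correct part of the list defined by the recursion. We now describe these lists.

\begin{lemma}\label{lem:reduce}
Consider a call $\Reduce_j(y,\theta)$ with $0\le y\le\theta R^{2^j+j+2}$ and no faulty base call. Every base call reached has a valid input $(\tilde y,\tilde\theta)$ with $\tilde\theta\ge\theta$ and $\Phi_{\tilde y}\le\Phi_y$. If the call is not abandoned, its result $(c,y')$ satisfies
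\begin{enumerate}[label=(\alph*),font=\normalfont,itemsep=0pt]
\item $0\le y'\le\theta R^{j+1}$;
\item $\Phi_{y'}\le\Phi_y$;
\item $c\ge0$ and $0\le\langle\pi,y\rangle-c-\langle\pi,y'\rangle\le(R+1)^jn^{-4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $j=0$, use Lemma~\ref{lem:push}, the bound $R\ge2/\alpha$, and~\eqref{eq:inv}. Rounding down preserves (a) and (b). It lowers $\langle\pi,y'\rangle$ by at most $n^{-4}$, since $\sum_v\pi(v)=1$.

Consider a call of level $j+1$, and put $\theta'=\theta R^{2^j+1}$. Then
\[
y\le\theta R^{2^{j+1}+j+3}=\theta'R^{2^j+j+2},
\]
so the induction hypothesis applies to the first subcall. Its result satisfies $0\le z\le\theta'R^{j+1}=\theta R^{2^j+j+2}$. So the hypothesis also applies to each page $z_i$. Moreover $\Phi_{z_i}\le\Phi_z\le\Phi_y$, which gives the claim about base calls.

There are at most $R$ pages, and this gives (a). By linearity, $\sum_i\Phi_{y_i}\le\sum_i\Phi_{z_i}=\Phi_z\le\Phi_y$, which is (b). For (c), add the errors of the at most $R+1$ subcalls.
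\end{proof}

The lemma applies to the top call, because $\theta_0R^{2^K+2}\ge8\alpha R^2\ge1$. There $\Phi_{e_t}=\pi(\cdot,t)$ and $\langle\pi,e_t\rangle=\pi(t)$.

\subsubsection{Goodness}

\begin{lemma}\label{lem:good}
Put $\delta=\log^{-1/4}n$ and $\tau=\theta_0/B$. With high probability, a trial is either abandoned or has both of the following properties. If it accepts, then $|\hat\pi-\pi(t)|\le\delta\pi(t)$. If $\pi(t)\ge2\tau$, then it accepts.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:random}, we may assume that no base call is faulty and that all listings are complete. Condition on $(c,y^*)$. By Lemma~\ref{lem:reduce}(c), the mean of $\hat\pi$ is within $2n^{-2}=o(\delta\pi(t))$ of $\pi(t)$. By (a), $\hat\pi-c$ is a sum of independent variables, each between $0$ and $\theta_0R^{K+1}/h\le\tau/\log^2n$. The Chernoff bound gives
\[
|\hat\pi-\pi(t)|\le(\delta/2)\max\{\pi(t),\tau\},
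\]
except with probability $\exp(-\Omega(\log^{3/2}n))$.

Assume this inequality. If $\hat\pi\ge\tau$, then $\pi(t)\ge\tau/2$, so the error is at most $\delta\pi(t)$. If $\pi(t)\ge2\tau$, then $\hat\pi\ge\pi(t)/2\ge\tau$.
\end{proof}

\subsubsection{Efficiency}

\begin{lemma}\label{lem:cost}
Every trial takes time $B\cdot\Gamma(R)^{O(1)}$ and uses $O(s\log^2n+\log^4n)$ bits.
\end{lemma}

\begin{proof}
A base request performs at most $R+1$ listings, and hence $O(R^4\log n)$ searches. Each search evaluates $F$ at most $O(B\log n)$ times. So a base request takes time $BR^{10}\polylog n$. A trial makes at most $(R+1)(2R+1)^K$ base requests. The final sampling takes time $Rh\polylog n$. The total is $BR^{O(K+1)}\polylog n=B\cdot\Gamma(R)^{O(1)}$.

All numbers have $O(\log n)$ bits. For this, a base request accumulates at each vertex $w$ the sum of $p$ over its out-neighbors, and divides by $\dout(w)$ only at the end. Each of the $K+1$ active levels stores $O(1)$ pages. The keys take $O(2^K\log^3n)=O(\log^4n)$ bits, and a search stack takes $O(\log^2n)$ bits.
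\end{proof}

\begin{lemma}\label{lem:stop}
If $B\ge32T^*$, then with high probability some trial with budget $B$ accepts.
\end{lemma}

\begin{proof}
Let $\theta_0$ be the power of two with $8T^*\pi(t)\le\theta_0<16T^*\pi(t)$. By~\eqref{eq:range}, it is among the thresholds tried. Put $r=\theta_0/4$. Since $r/\pi(t)>T^*$, the definition of $T^*$ implies $T_r\le T^*$. This also holds when $r>1$, since $V_r$ is then empty.

Assume that no base call is faulty and that all listings are complete. By Lemmas~\ref{lem:random} and~\ref{lem:reduce}, every base call has $X\subseteq Y\subseteq V_r$. By~\eqref{eq:steps}, no search exceeds its limit, and $\sum_{x\in X}\din(x)\le T_r\le B$. Every domain consists of $t$, vertices of $V_r$, and in-neighbors of $V_r$. So it has at most $1+T_r\le B$ entries, and at most $R$ pages. Every list $y$ in the recursion satisfies $0\le\alpha y\le\Phi_y\le\pi(\cdot,t)\le1$.

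Thus the trial is not abandoned. Since $\theta_0/B\le\pi(t)/2$, it accepts with high probability by Lemma~\ref{lem:good}.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Trials reuse memory, so Lemma~\ref{lem:cost} gives the memory bound. It also bounds the total time, and hence the number of listings, by a polynomial in $n$ whose degree does not depend on $C$. Choose $C$ large enough that all events above hold together with probability at least $1-1/n$, and that their failure contributes $O(1)$ to the expected time.

When they hold, Lemma~\ref{lem:stop} shows that the algorithm stops with a budget $B<64T^*$. Its answer is accurate by Lemma~\ref{lem:good}. Up to that point there are $O(\log^2n)$ trials, each with $R=O(2+T^*/s)$. By Lemma~\ref{lem:cost} and the properties of $\Gamma$, they take time $T^*\cdot\Gamma(2+T^*/s)^{O(1)}$ in total.
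\end{proof}

\section{Instance-Smart Algorithms and the Optimal Ratio}\label{sec:smart}

The competitors that define $\OPT$ have unlimited memory. The next lemma shows that they do not need it on our hard instances. So the lower bound on the query ratio remains valid if they have the same working memory as the algorithm.

\begin{lemma}\label{lem:smart}
For each outcome $(G,t)$ of the construction in Section~\ref{sec:lower}, there is a good $O(\log n)$-bit algorithm that makes $O(T^*)$ queries on $(G,t)$.
\end{lemma}

\begin{proof}
The program contains the labels, degrees and in-lists of $t$ and of all maze vertices. It compares them with the input using $O(M)=O(T^*)$ queries, where $M$ is as in Lemma~\ref{lem:Tstar}. If everything agrees, then no other vertex can reach $t$, and all transition probabilities among these vertices are as in $G$. The algorithm then outputs $\pi_G(t)$, which is exact.

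Otherwise it samples $O(n)$ walks from uniformly random vertices and returns the fraction that stop at $t$. This needs $O(\log n)$ bits. It is good by Chebyshev's inequality, since $\pi(t)\ge\alpha/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\rho=T/S\ge\log^7n$. Then $\Gamma(\rho)\ge(\log n)^{\Omega(\log\log n)}$, so polylogarithmic factors are $\Gamma(\rho)^{o(1)}$.

For any good $S$-bit algorithm, take the instance given by Theorem~\ref{thm:lower}. By Theorem~\ref{thm:TW}, it has $\OPT=O(T\log n)$. Hence $\ratio(S,T)\ge\Gamma(\rho)^{c-o(1)}$.

Conversely, apply Theorem~\ref{thm:upper} with $s=\lfloor S/\log^3n\rfloor$. Since $S\ge\log^5n$, the algorithm uses at most $S$ bits. If $T^*\le T$, then $2+T^*/s\le\rho^2$, so its expected time is $T^*\cdot\Gamma(\rho)^{O(1)}$. When all degrees are at most $n/2$, Theorem~\ref{thm:TW} gives $\OPT=\Omega(T^*/\log^{3/2}n)$. Hence $\ratio(S,T)\le\Gamma(\rho)^{O(1)}$.
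\end{proof}

\begin{thebibliography}{WWWY24}
\small

\bibitem[ABC$^+$08]{ABC08}
R.~Andersen, C.~Borgs, J.~Chayes, J.~Hopcroft, V.~Mirrokni, and S.-H.~Teng.
Local computation of PageRank contributions. \emph{Internet Mathematics}, 5(1--2), 2008.

\bibitem[BBRS98]{BBRS98}
G.~Barnes, J.~F.~Buss, W.~L.~Ruzzo, and B.~Schieber.
A sublinear space, polynomial time algorithm for directed $s$-$t$ connectivity. \emph{SIAM J. Comput.}, 27(5), 1998.

\bibitem[BC82]{BC82}
A.~Borodin and S.~Cook.
A time-space tradeoff for sorting on a general sequential model of computation. \emph{SIAM J. Comput.}, 11(2), 1982.

\bibitem[BJT$^+$26]{BJTWY26}
C.~Bertram, M.~V.~Jensen, M.~Thorup, H.~Wang, and S.~Yan.
Instance-optimality of single-pair Personalized PageRank. arXiv:2611.12198, 2026.

\bibitem[DKW11]{DKW11}
S.~Dziembowski, T.~Kazana, and D.~Wichs.
One-time computable self-erasing functions. In \emph{TCC}, 2011.

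\bibitem[DNW05]{DNW05}
C.~Dwork, M.~Naor, and H.~Wee.
Pebbling and proofs of work. In \emph{CRYPTO}, 2005.

\bibitem[EPA99]{EPA99}
J.~Edmonds, C.~K.~Poon, and D.~Achlioptas.
Tight lower bounds for $st$-connectivity on the NNJAG model. \emph{SIAM J. Comput.}, 28(6), 1999.

\bibitem[FR05]{FR05}
D.~Fogaras and B.~R\'acz.
Scaling link-based similarity search. In \emph{WWW}, 2005.

\bibitem[GHP26]{GHP26}
S.~Garg, S.~He, and P.~A.~Papakonstantinou.
Query lower bounds for correlation clustering under memory constraints. arXiv:2605.23104, 2026.

\bibitem[HHL26]{HHL26}
Z.~Hao, Z.~Huang, and Q.~Liu.
On the need for (quantum) memory with short outputs. arXiv:2602.23763, 2026.

\bibitem[HHR$^+$25]{HHRTT25}
B.~Haeupler, R.~Hlad\'ik, V.~Rozho\v n, R.~E.~Tarjan, and J.~T\v etek.
Bidirectional Dijkstra's algorithm is instance-optimal. In \emph{SOSA}, 2025.

\bibitem[LBG16]{LBG16}
P.~Lofgren, S.~Banerjee, and A.~Goel.
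Personalized PageRank estimation and search: A bidirectional approach. In \emph{WSDM}, 2016.

\bibitem[Ros18]{Ros18}
B.~Rossman.
Formulas versus circuits for small distance connectivity. \emph{SIAM J. Comput.}, 47(5), 2018.

\bibitem[Sav70]{Sav70}
W.~J.~Savitch.
Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4(2), 1970.

\bibitem[TW25]{TW}
M.~Thorup and H.~Wang.
Instance-optimality of bidirectional PageRank estimation. arXiv:2512.16087, 2025.

\bibitem[WWWY24]{WWWY24}
H.~Wang, Z.~Wei, J.-R.~Wen, and M.~Yang.
Revisiting local computation of PageRank: Simple and optimal. In \emph{STOC}, 2024.

\end{thebibliography}

\end{document}
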